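# An Elementary Proof of an Error Bound for Multi-task Learning with Trace Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2023) bounds the Frobenius error of the trace norm regularized estimator for $T$ linear regression tasks in dimension $d$, with $m$ observations each. His argument uses restricted strong convexity, Gaussian comparison inequalities, concentration of measure, peeling, covering, and a general theorem on decomposable regularizers. We prove the bound, with the same numerical constants and a smaller failure probability, from first-order optimality and the moment generating function of the $\chi^2$ distribution. The key observation is that, for a nonzero parameter matrix, the hypotheses force $T\le 3$ and $m\ge128Td$. The published statement leaves unstated that one of its constants must scale with the smallest eigenvalue of the feature covariance. We make this dependence explicit and prove that it is necessary. We also give a short proof of a stronger form of the accompanying minimax lower bound.

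**Keywords:** Multi-task learning; Trace norm regularization; Strong convexity

## 1. Introduction

In multi-task learning (MTL), several regression problems are solved together to exploit structure that they share. A standard model takes their $d\times T$ parameter matrix $\mathbf M^*$ to have small rank $r$, and estimates it by least squares with a trace norm penalty.

Rohde and Tsybakov (2011) analyze this estimator for deterministic features and $m\ge d$. Negahban and Wainwright (2011) treat Gaussian features that are common to all tasks. Boursier et al. (2022) allow $m<d$ when the features are isotropic and the columns of $\mathbf M^*$ are bounded. Liu (2023, Theorem 3) considers independent Gaussian features with a general covariance and places no bound on $\mathbf M^*$. His argument has three parts:

1. A restricted strong convexity condition, derived from the Gordon and Sudakov–Fernique inequalities, Gaussian concentration and peeling.
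2. A spectral norm bound on the gradient of the loss, derived by covering two spheres.
3. The general error bound for decomposable regularizers in Wainwright (2019, Theorem 9.19).

This note addresses the following question.

> *How much of this machinery does the error bound need?*

**Contributions.** We replace all three parts by elementary arguments. Under the hypotheses of the theorem, there are at most three tasks, and each has many more observations than features. The loss is therefore strongly convex on the whole space with high probability. Its gradient has at most three columns, so it can be measured in Frobenius norm. Both estimates reduce to $\chi^2$ tails, and the Cauchy–Schwarz inequality finishes the proof.

**Theorem 1 (Informal upper bound)** *Suppose that $T\le3$, that $m$ exceeds a large multiple of $d$, and that the eigenvalues of the feature covariance are of order one. At noise level $\sigma$, the suitably tuned estimator has, with high probability,*
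$$\|\hat{\mathbf M}-\mathbf M^*\|_F=\mathcal O\Big(\sigma\sqrt{\tfrac{r(T+d)}{mT}}\Big).$$

**Theorem 2 (Informal lower bound)** *For features of bounded variance and any $T$, the minimax squared Frobenius risk over rank $r$ matrices is $\Omega(\sigma^2r(T+d)/m)$. It is infinite when $r\ge1$ and $m<d$.*

The informal version of the upper bound in Liu (2023, Theorem 1) mentions no restriction on $T$ or $m$. Theorem 2 shows that no estimator achieves that rate in such generality. Our subject is the formal version.

The closest earlier argument is that of Negahban and Wainwright (2011, Corollary 3) for shared features. It also gets curvature from the smallest singular value of the design, but it combines this with decomposability and a spectral norm bound. Our individual devices have known sources. Combining first-order optimality with a subgradient at $\mathbf M^*$ follows Koltchinskii et al. (2011). Bounding a smallest singular value by averaging over a random direction is the method of Sankar et al. (2006, Theorem 3.3), which we adapt from square to tall matrices. The lower bound is the classical argument with a wide Gaussian prior, used for random designs by Mourtada (2022).

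## 2. Main Results

We write $\mathbf M^{(t)}$ for column $t$ of $\mathbf M$ and $\mathbf M'$ for its transpose. The trace, Frobenius and spectral norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_2$. For vectors, $\|\cdot\|_2$ is the Euclidean norm.

For each task $t\in\{1,\dots,T\}$ we observe $\mathbf X_t\in\mathbb R^{m\times d}$ and
$$\mathbf y_t=\mathbf X_t\mathbf M^{*(t)}+\boldsymbol\epsilon_t .$$
The rows of the $\mathbf X_t$ are $\mathcal N(\mathbf 0,\mathbf\Sigma)$ with $\mathbf\Sigma\ne\mathbf 0$, the entries of the $\boldsymbol\epsilon_t$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all of these are independent. The matrix $\mathbf M^*\in\mathbb R^{d\times T}$ has rank $r<\min\{d,T\}$. Let $\rho^2$ and $\kappa$ be the largest and smallest eigenvalues of $\mathbf\Sigma$. The estimator is any
$$\hat{\mathbf M}\in\arg\min_{\mathbf M\in\mathbb R^{d\times T}}\ \mathcal L(\mathbf M)+\lambda\|\mathbf M\|_*,\qquad \mathcal L(\mathbf M):=\frac1{mT}\sum_{t=1}^T\|\mathbf y_t-\mathbf X_t\mathbf M^{(t)}\|_2^2. \tag{1}$$
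Given $\delta>0$, we use the regularization parameter chosen in Liu's proof,
$$\lambda:=32\rho\sigma\Big(\sqrt{\frac{T+d}{mT}}+\delta\Big).$$

### 2.1. Upper Bounds

**Theorem 3** *Let $0<c_1\le\kappa$ and $c_2\ge1$. Suppose that*
$$\sqrt{1/T}-\sqrt{1/m}\ge\frac3{4\sqrt2}\qquad\text{and}\qquad c_1m\ge128\,T\operatorname{tr}(\mathbf\Sigma)\,c_2\,r. \tag{2}$$
*Then, with probability at least $1-e^{-mT/64}-e^{-mT/16}-e^{-4mT\delta^2}$, every solution of (1) obeys*
$$\|\hat{\mathbf M}-\mathbf M^*\|_F\le\frac{\sqrt{18r}}{c_1}\cdot32\rho\sigma\Big(\sqrt{\frac{T+d}{mT}}+\delta\Big). \tag{3}$$

**Remark.** The hypotheses (2) and the bound (3) are exactly those of Liu (2023, Theorem 3). The failure probability there is the larger quantity
$$\frac{e^{-mT/64}}{1-e^{-mT/64}}+e^{-mT/16}+2e^{-4mT\delta^2}.$$
That statement describes its constants only by $0<c_1<1<c_2$. Theorem 3 supplies such constants for every nonsingular $\mathbf\Sigma$, and it allows every such pair when $\mathbf\Sigma\succeq\mathbf I$.

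The dependence of $c_1$ on $\kappa$ is implicit in the original argument. Its curvature bound is stated for $\|\mathbf\Sigma^{1/2}\mathbf M\|_F^2$, with constant $1/64$ in the proof, and passing to $\|\mathbf M\|_F^2$ turns this constant into $\kappa/64$. Proposition 5 below shows that the theorem is false if $c_1$ is independent of $\mathbf\Sigma$, or if $\mathbf\Sigma$ is singular.

### 2.2. Lower Bounds

Let $\Theta$ be the set of $d\times T$ matrices of rank $r$, and let $\phi^2:=\max_j\mathbf\Sigma_{jj}$.

**Theorem 4** *For all $m,d,T$ and $1\le r<\min\{d,T\}$,*
$$\inf_{\tilde{\mathbf M}}\sup_{\mathbf M^*\in\Theta}E\|\tilde{\mathbf M}-\mathbf M^*\|_F^2\ge\frac{\sigma^2r(d+T)}{2m\phi^2}, \tag{4}$$
*where $\tilde{\mathbf M}$ ranges over all estimators. If $m<d$, then $\inf_{\mathbf M^*\in\Theta}\mathbb P(\|\tilde{\mathbf M}-\mathbf M^*\|_F\le R)=0$ for every estimator and every finite $R$.*

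The bound (4) removes a factor $1+32(d-1)\ln(dT)$ from the denominator in Liu (2023, Theorem 4). The next result is specific to the estimator (1), and is proved in Appendix A.

**Proposition 5** *Fix $d,T\ge2$, $\mathbf\Sigma$, $\sigma$ and $\delta$, and let $c_1>2\sqrt{18}\,\kappa/T$. There is a rank one matrix $\mathbf M^*$ for which the probability of (3) tends to zero as $m\to\infty$.*

When $T=3$, the hypotheses (2) hold for all large $m$. Thus, for every $\mathbf\Sigma$, the range $c_1\le\kappa$ in Theorem 3 cannot be enlarged by more than a factor $\sqrt8$.

## 3. Proofs

### 3.1. Proof of Theorem 3

We begin with what the hypotheses imply. The first condition in (2) gives $T<32/9$, and it gives $m\ge32$ if $T\ge2$. Hence
$$T\le3\qquad\text{and}\qquad T\le e^{m/16}. \tag{5}$$
Since $\operatorname{tr}(\mathbf\Sigma)\ge d\kappa\ge dc_1$, the second condition gives
$$m\ge128\,Td\qquad\text{if }r\ge1. \tag{6}$$

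Write $\mathbf X_t=\mathbf G_t\mathbf\Sigma^{1/2}$, where $\mathbf G_t$ has independent $\mathcal N(0,1)$ entries. Recall that $Ee^{s\chi^2_k}=(1-2s)^{-k/2}$ for $s<1/2$. Markov's inequality with $s=1/4$ and $s=-1/2$ gives the only tail bounds we need:
$$\mathbb P(\chi_k^2>2k+4x)\le e^{-x},\qquad\mathbb P(\chi_k^2\le x)\le2^{-k/2}e^{x/2}. \tag{7}$$

**Lemma 6 (Curvature)** *Let $m\ge d$, and let $\mathbf G\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1)$ entries. The probability $p$ that $\|\mathbf G\mathbf v\|_2^2\le4m/9$ for some unit vector $\mathbf v$ is at most $e^{2d-m/16}$.*

**Proof** For $\mathbf u\ne\mathbf 0$, let
$$D(\mathbf u):=\min\{\|\mathbf G\mathbf w\|_2^2:\langle\mathbf w,\mathbf u\rangle=\|\mathbf u\|_2\}.$$
For the first basis vector $\mathbf e_1$, this is the squared distance from the first column of $\mathbf G$ to the span of the others, so $D(\mathbf e_1)\sim\chi^2_{m-d+1}$. By rotation invariance, $D(\mathbf u)$ has the same law for every fixed $\mathbf u$. It therefore also has this law when $\mathbf u$ is uniform on the unit ball and independent of $\mathbf G$, as we now assume.

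Condition on a matrix $\mathbf G$ for which a vector $\mathbf v$ as in the statement exists. With probability $4^{-d}$, the point $\mathbf u$ lies in the ball of radius $1/4$ about $3\mathbf v/4$. In that case the angle $\theta$ between $\mathbf u$ and $\mathbf v$ is acute with $\sin\theta\le1/3$, and the choice $\mathbf w=\mathbf v/\cos\theta$ gives $D(\mathbf u)\le\frac98\cdot\frac{4m}9=\frac m2$. By (7),
$$p\le4^d\,\mathbb P(\chi^2_{m-d+1}\le m/2)\le(4\sqrt2)^d\,e^{-(2\ln2-1)m/4}\le e^{2d-m/16}.\qquad\blacksquare$$

**Lemma 7 (Gradient)** *Under (5), $\|\nabla\mathcal L(\mathbf M^*)\|_F\le\frac{3\lambda}{4T}$ with probability at least $1-e^{-mT/16}-e^{-4mT\delta^2}$.*

**Proof** Column $t$ of $\nabla\mathcal L(\mathbf M^*)$ is
$$-\frac2{mT}\mathbf X_t'\boldsymbol\epsilon_t=-\frac2{mT}\|\boldsymbol\epsilon_t\|_2\,\mathbf\Sigma^{1/2}\mathbf g_t,\qquad\mathbf g_t:=\frac{\mathbf G_t'\boldsymbol\epsilon_t}{\|\boldsymbol\epsilon_t\|_2}.$$
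Given the noise, the $\mathbf g_t$ are independent standard Gaussian vectors, so $\sum_t\|\mathbf g_t\|_2^2\sim\chi^2_{dT}$. By (7), the inequalities
$$\max_t\|\boldsymbol\epsilon_t\|_2^2\le3m\sigma^2\qquad\text{and}\qquad\sum_t\|\mathbf g_t\|_2^2\le2dT+16mT\delta^2$$
fail with probability at most $Te^{-m/4}$ and $e^{-4mT\delta^2}$ respectively. By (5), $Te^{-m/4}\le e^{-3m/16}\le e^{-mT/16}$. When both inequalities hold, $T\le3$ gives
$$\|\nabla\mathcal L(\mathbf M^*)\|_F^2\le\frac{12\rho^2\sigma^2}{T}\Big(\frac{2d}m+16\delta^2\Big)\le\frac{192\rho^2\sigma^2}{T}\Big(\frac{T+d}{mT}+\delta^2\Big)\le\frac{3\lambda^2}{16T}\le\Big(\frac{3\lambda}{4T}\Big)^2.\qquad\blacksquare$$

We now prove the theorem, working on the event of Lemma 7. Let $\hat{\mathbf M}$ solve (1), and put $\mathbf\Delta:=\hat{\mathbf M}-\mathbf M^*$. For $0<s\le1$, optimality of $\hat{\mathbf M}$ and convexity of the trace norm give
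$$\mathcal L(\hat{\mathbf M})-\mathcal L(\hat{\mathbf M}-s\mathbf\Delta)\le s\lambda\big(\|\mathbf M^*\|_*-\|\hat{\mathbf M}\|_*\big).$$
Divide by $s$ and let $s\to0$. The left side tends to
$$\langle\nabla\mathcal L(\hat{\mathbf M}),\mathbf\Delta\rangle=\frac2{mT}\sum_t\|\mathbf X_t\mathbf\Delta^{(t)}\|_2^2+\langle\nabla\mathcal L(\mathbf M^*),\mathbf\Delta\rangle .$$
By Cauchy–Schwarz and Lemma 7,
$$\frac2{mT}\sum_t\|\mathbf X_t\mathbf\Delta^{(t)}\|_2^2\le\frac{3\lambda}{4T}\|\mathbf\Delta\|_F+\lambda\big(\|\mathbf M^*\|_*-\|\hat{\mathbf M}\|_*\big). \tag{8}$$

If $r=0$, the right side of (8) is at most $-\frac\lambda4\|\mathbf\Delta\|_F$. Then $\mathbf\Delta=\mathbf 0$, and (3) holds.

Suppose that $r\ge1$. Take a compact singular value decomposition $\mathbf M^*=\mathbf U\mathbf D\mathbf V'$ and put $\mathbf Z:=\mathbf U\mathbf V'$. Then $\langle\mathbf Z,\mathbf M^*\rangle=\|\mathbf M^*\|_*$, $\|\mathbf Z\|_2=1$ and $\|\mathbf Z\|_F=\sqrt r$, so
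$$\|\mathbf M^*\|_*-\|\hat{\mathbf M}\|_*\le\langle\mathbf Z,\mathbf M^*-\hat{\mathbf M}\rangle\le\sqrt r\,\|\mathbf\Delta\|_F. \tag{9}$$
Apply Lemma 6 to each $\mathbf G_t$. By (5) and (6), outside an event of probability at most
$$Te^{2d-m/16}\le e^{2Td-m/16}\le e^{-3m/64}\le e^{-mT/64},$$
we have $\|\mathbf X_t\mathbf w\|_2^2\ge\frac49m\kappa\|\mathbf w\|_2^2$ for all $t$ and $\mathbf w$. The left side of (8) is then at least $\frac{8\kappa}{9T}\|\mathbf\Delta\|_F^2$. Together with (9) and $T\le3$, this yields
$$\|\mathbf\Delta\|_F\le\frac9{8\kappa}\Big(\frac34+T\sqrt r\Big)\lambda\le\frac{135}{32}\cdot\frac{\sqrt r\,\lambda}{\kappa}\le\frac{\sqrt{18r}}{c_1}\,\lambda,$$
because $(135/32)^2<18$ and $c_1\le\kappa$. This is (3). Adding the failure probabilities completes the proof. $\blacksquare$

### 3.2. Proof of Theorem 4

Select either the first $r$ columns or the first $r$ rows of $\mathbf M^*$. Collect the selected entries in $\boldsymbol\beta\in\mathbb R^k$, where $k=rd$ or $k=rT$, and set the other entries to zero. Under the prior $\boldsymbol\beta\sim\mathcal N(\mathbf 0,\tau^2\mathbf I)$, we have $\mathbf M^*\in\Theta$ almost surely.

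The stacked responses have the form $\mathbf A\boldsymbol\beta+\boldsymbol\epsilon$. Each column of $\mathbf A$ is a column of some $\mathbf X_t$ padded with zeros, so $E\operatorname{tr}(\mathbf A'\mathbf A)\le km\phi^2$. Given the data, $\boldsymbol\beta$ is Gaussian with covariance $\mathbf H^{-1}$, where $\mathbf H:=\sigma^{-2}\mathbf A'\mathbf A+\tau^{-2}\mathbf I$. The posterior mean minimizes the expected squared error. Hence the risk of any estimator, averaged over the prior, is at least
$$E\operatorname{tr}(\mathbf H^{-1})\ge E\frac{k^2}{\operatorname{tr}(\mathbf H)}\ge\frac{k^2}{E\operatorname{tr}(\mathbf H)}\ge\frac{k}{m\phi^2/\sigma^2+\tau^{-2}},$$
by the Cauchy–Schwarz and Jensen inequalities. Taking $k=r\max\{d,T\}$ and letting $\tau\to\infty$ proves (4).

If $m<d$, select the columns. Then $\mathbf A$ has rank at most $rm<k$, so its kernel contains a unit vector $\mathbf w$. Given the data, $\langle\mathbf w,\boldsymbol\beta\rangle$ is Gaussian with variance $\tau^2$, and it lies in any given interval of length $2R$ with probability at most $R/\tau$. The prior average of $\mathbb P(\|\tilde{\mathbf M}-\mathbf M^*\|_F\le R)$ is therefore at most $R/\tau$. Let $\tau\to\infty$. $\blacksquare$

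## 4. Conclusion

The error bound of Liu (2023), with its necessary dependence on the covariance made explicit, follows from ordinary strong convexity and two $\chi^2$ tail bounds. Its hypotheses confine it to at most three tasks with more observations than features. By Theorem 4, no estimator attains the same rate in mean square as $T$ grows, and no uniform error bound is possible for $m<d$ without a further restriction on $\mathbf M^*$.

## Appendix A. Proof of Proposition 5

As $m\to\infty$, we have $\lambda\to\lambda_0:=32\rho\sigma\delta>0$. The assumption on $c_1$ lets us choose $a$ with
$$a>\frac{\sqrt{18}\,\lambda_0}{c_1}\qquad\text{and}\qquad\frac{2a\kappa}T<\lambda_0.$$
Let $\mathbf v$ be a unit eigenvector of $\mathbf\Sigma$ with eigenvalue $\kappa$, and set $\mathbf M^*:=a\mathbf v\mathbf e_1'$. By the law of large numbers, $\nabla\mathcal L(\mathbf 0)$ converges in probability to $-\frac2T\mathbf\Sigma\mathbf M^*$, whose Frobenius norm is $2a\kappa/T$. Thus $\|\nabla\mathcal L(\mathbf 0)\|_F<\lambda$ with probability tending to one.

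On this event, convexity of $\mathcal L$ gives, for every $\mathbf M\ne\mathbf 0$,
$$\mathcal L(\mathbf M)+\lambda\|\mathbf M\|_*\ge\mathcal L(\mathbf 0)+\big(\lambda-\|\nabla\mathcal L(\mathbf 0)\|_F\big)\|\mathbf M\|_F>\mathcal L(\mathbf 0).$$
So $\hat{\mathbf M}=\mathbf 0$, and the error equals $a$. The right side of (3) tends to $\sqrt{18}\,\lambda_0/c_1<a$, so (3) fails on this event for all large $m$. $\blacksquare$
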